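# Average Complexity of Subclass Problems under a Generic Choice of Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

The subclass problem asks for all maximal sets of positive samples in $\mathbf R^d$ whose bounding hyper-rectangle contains no negative sample. Kudo and Shimbo proved it NP-hard and asked for its complexity on average. Let the $n$ positive samples be arbitrary, and let the $m$ negative samples be drawn independently from a square-integrable density with all moments finite. We prove that, for almost every rotation of the coordinate axes, the expected number of subclasses is $O(m^4)$, and that they can be listed in expected time $O((n+m^4)\log^{2d}(n+m))$. The hidden constants depend on the dimension, the density and the rotation, but the exponent 4 does not. No smaller exponent works in all dimensions. If the axes are not generic, the sharp exponent for bounded densities of bounded support is $d/2$.

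## 1. Introduction

The subclass method [1] describes a class of patterns by the maximal groups of its training samples that can be enclosed in a hyper-rectangle free of other classes. Kudo and Shimbo [2] showed that finding these groups is NP-hard. They suspected that practical instances are much easier, and closed their paper by calling for an average-case analysis.

Later work has sharpened the worst case. Finding a largest subclass is W[1]-hard with respect to the dimension $d$, and cannot be done in time $(n+m)^{o(d)}$ under the Exponential Time Hypothesis [3]. Each subclass is cut out by a maximal box that avoids the $m$ negative samples. There can be $\Theta(m^d)$ such boxes, and they can be listed in output-sensitive time [4,5,6].

The average case is understood for samples uniform in a cube, where the expected number of maximal empty boxes has order $m\log^{d-1}m$ [7,5,8]. This extends to independent continuous features, but not to a class with a slanted or curved boundary. For general densities we know of no earlier bound better than the worst case.

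In this paper the negative samples are independent, and the positive samples are arbitrary in all upper bounds. We prove the following about the expected number of subclasses. The upper bounds also hold for maximal empty boxes, and give corresponding listing times.

(1) For a square-integrable density with all moments finite, the number is $O(m^4)$ for almost every rotation of the axes. For a compactly supported distribution of dimension $s$, in the sense of Section 2.3, the exponent is $\max\{1,(4d-2)/s\}+o(1)$.

(2) For a bounded density of bounded support, the number is at most $m^{d/2+o(1)}$ for every choice of axes.

(3) The exponent $d/2$ in (2) is attained. The constant 4 in (1) is optimal as $d\to\infty$: there are two non-overlapping classes with bounded densities which have at least $m^{4-16/\sqrt d}$ subclasses on average, for every choice of axes and all large $m$.

Thus, for any fixed density as in (1), the growth of the exponent with the dimension is confined to a null set of coordinate systems.

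Several ingredients come from elsewhere. Our brackets are a form of the witness–collector technique [9], which descends from cap coverings [10]. Smoothing of generic projections goes back to Falconer [11] and Peres and Schlag [12], and rotational averages of Fourier transforms of polyhedra were studied in [13]. The proof of (2) reconstructs a box from partial data, in the spirit of [14], and uses the random ordering of the Caro–Wei argument [15]. The new steps are a doubling inequality that holds for all boxes of all shapes at once in a generic frame, the reconstruction scheme, and the lower bound near 4.

## 2. Preparation

**2.1. Boxes.** Throughout, $d\ge2$ is fixed and $m\ge2$. A *facet* is a pair $f=(i,\pm)$. We call $i$ its axis and put $u_f(x)=\pm x_i$. For a vector $b=(b_f)$ with entries in $\mathbf R\cup\{\infty\}$, let
$$B(b)=\{x\in\mathbf R^d: u_f(x)<b_f\text{ for all }f\}.$$
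A *box* is a nonvoid set of this form. To move $f$ *outward* is to increase $b_f$.

Let $Q=(0,1)^d$. A *shape* is a vector $\ell\in\{1,\frac12,\frac14,\dots\}^d$. A box in $Q$ has shape $\ell$ if its $i$-th side has length in $(\ell_i/2,\ell_i]$ for each $i$.

The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on $d$ unless other parameters are named.

**2.2. Random instances.** The negative samples $y_1,\dots,y_m$ are independent with laws $\mu_1,\dots,\mu_m$, and $\mu=\frac1m\sum_j\mu_j$. We say they are *drawn from $\mu$* if all $\mu_j$ are equal. In the upper bounds the positive samples are arbitrary, and may depend on the negative ones.

A *frame* is a rotation $R\in SO(d)$. To work in the frame $R$ is to replace every sample $x$ by $Rx$, and hence $\mu$ by its image $R\mu$. The set of frames carries the Haar probability measure $dR$. The symbol $\mathbf E$ denotes expectation over the samples in a fixed frame.

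**2.3. Smoothness.** Write $\hat\mu(\xi)=\int e^{-\mathrm i\xi\cdot x}d\mu(x)$, $\langle\xi\rangle=1+|\xi|$ and $p(\xi)=\prod_i(1+|\xi_i|)^{-1}$. For $s,a>0$, put
$$I_s(\mu)=\int|\hat\mu(\xi)|^2\langle\xi\rangle^{s-d}d\xi,\qquad A_a(\mu)=\int|\hat\mu(\xi)|\,\langle\xi\rangle^{a}p(\xi)\,d\xi .$$
The first quantity does not depend on the frame, while the second does.

The *dimension* of $\mu$ is the supremum of the $s$ with $I_s(\mu)<\infty$. This is the Sobolev dimension of [12]. By Plancherel's theorem, $I_d(\mu)<\infty$ exactly when $\mu$ has a square-integrable density. If $\mu$ has compact support and gives mass $O(r^s)$ to every ball of radius $r$, where $s\le d$, then $I_{s'}(\mu)<\infty$ for all $0<s'<s$ [16, Chapters 2 and 3]. This covers bounded densities on compact smooth $s$-dimensional surfaces.

## 3. Subclass Problem

Let $\mathrm{Rect}(P)$ be the smallest closed axis-parallel hyper-rectangle containing $P$. A set $P\subseteq S^+$ is *exclusive* if $\mathrm{Rect}(P)\cap S^-=\emptyset$. A *subclass* is a maximal exclusive set.

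**SUBCLASS**
INSTANCE: Sets $S^+,S^-\subset\mathbf R^d$ with $|S^+|=n$ and $|S^-|=m$.
QUESTION: List every subclass $P$, represented by $\mathrm{Rect}(P)$.

Range counting gives the size of each listed subclass. So the list also answers the decision and counting problems SUB and ENUM_SUB of [2].

A box is *empty* if it contains no negative sample. A negative sample $y$ *supports* the facet $f$ of $B(b)$ if $u_f(y)=b_f$ and $u_g(y)<b_g$ for all $g\ne f$. A sample supports at most one facet. An empty box is maximal exactly when every facet with $b_f<\infty$ is supported.

Let $N$ be the number of subclasses and $M$ the number of maximal empty boxes. Clearly $M\le(m+1)^{2d}$. When $S^-\subset Q$, we identify a maximal empty box with its intersection with $Q$. Its unsupported facets then lie on the boundary of $Q$.

The next lemma is essentially known [4,5]. We include a proof for completeness.

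**Lemma 3.1.** *We have $N\le M$. If no two negative samples share a coordinate, SUBCLASS can be solved in time $O((n+M)\log^{2d}(n+m))$.*

*Proof.* Every exclusive set lies in a maximal empty box $B$, and $B\cap S^+$ is exclusive. Hence the subclasses are the maximal members of the family $\{B\cap S^+\}$, and $N\le M$.

Call $f_0=(1,+)$ the right facet. The *root* is the half-space to the left of all negative samples. Let $B$ be a maximal empty box whose right facet is supported by $y$. For each $f\ne f_0$, replace $b_f$ by $u_f(y)$, and then move $f_0$ outward until it is supported or infinite. If the result is maximal, call it a *child* of $B$.

Every maximal empty box $B'$ other than the root is a child of one with smaller $b_{f_0}$. To see this, take the rightmost sample $y$ that supports a facet $f\neq f_0$ of $B'$. If $f=(1,-)$, then $B'$ is a slab between consecutive first coordinates, or the last half-space, and it is a child of the preceding one. Otherwise, lower $b_{f_0}$ to $u_{f_0}(y)$, and move $f$ outward until it is supported or infinite. Now $y$ supports $f_0$, and the remaining facets keep their supports. The result is therefore a maximal empty box, and $B'$ is its child.

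A graph search from the root thus finds all $M$ boxes. Each step uses $O(1)$ queries for an extreme sample in a box, and range trees answer each in time $O(\log^dm)$ [17]. The slabs show that $M>m$, which pays for preprocessing. Similar queries give each $\mathrm{Rect}(B\cap S^+)$. Containment among the sets $B\cap S^+$ is the same as containment among these rectangles. It remains to find the maxima of at most $M$ vectors in $\mathbf R^{2d}$, which takes time $O(M\log^{2d-2}M)$ [18]. □

## 4. Outline of Proof

By Lemma 3.1, upper bounds need only be proved for $\mathbf EM$.

A box can be empty with appreciable probability only if its measure is about $1/m$ or less. The question is how far a facet can move before that measure grows by more than a constant factor. If a face of the box lies flat against the negative class, this distance can be very small. In a generic frame it cannot.

Section 5 makes this precise in four steps. First, $A_a(R\mu)$ is finite for almost every $R$ when $a<s/2$. Second, this yields a doubling inequality for boxes. For a square-integrable density, the facets of a fat box may move by about $m^{-2/d}$. Third, we round all facets to the permitted precision. There are $2d$ facets, so about $(m^{2/d})^{2d}=m^4$ rounded boxes arise. Thin boxes need a precision that depends on their shape. Fourth, each rounded box accounts for $O(1)$ maximal empty boxes on average.

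Section 6 treats arbitrary frames by a combinatorial argument, and Section 7 gives the lower bounds.

## 5. Complexity in Almost Every Frame

**Theorem 5.1.** *Let the negative samples be drawn from a law $\mu$ with all moments finite and $I_s(\mu)<\infty$. Put $\kappa=\max\{1,(4d-2)/s\}$ and let $\eta>0$. There is a function $A:SO(d)\to[1,\infty]$ with $\int A(R)^2dR<\infty$ such that, in the frame $R$ and for all $m$,*
$$\mathbf EN\le \mathbf EM\le C\,\bigl(A(R)\,m\bigr)^{\kappa+\eta},$$
*where $C$ depends on $d,s,\eta$ and $\mu$. In almost every frame, SUBCLASS is solved in expected time $O((n+m^{\kappa+\eta})\log^{2d}(n+m))$.*

Taking $s=d$ and $\eta=2/d$, and using Markov's inequality for $A^2$, we obtain the following.

**Corollary 5.2.** *If $\mu$ has a square-integrable density and all moments finite, then $\mathbf EM=O(m^4)$ in almost every frame. For $0<\varepsilon<1$, outside a set of frames of measure $\varepsilon$, we have $\mathbf EM\le C\varepsilon^{-2}m^4$ for all $m$, with $C$ depending on $d$ and $\mu$.*

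The proof uses four lemmas, in which constants may depend on $a$ and $s$.

**Lemma 5.3.** *If $0<a<s/2$, then $\int A_a(R\mu)^2dR\le C\,I_s(\mu)$.*

*Proof.* Let $\theta=\min\{1,s/2-a\}$. Since $\langle\xi\rangle^{-\theta}\le\prod_i(1+|\xi_i|)^{-\theta/d}$, we have
$$\int\langle\xi\rangle^{-\theta}p(\xi)\,d\xi<\infty.\tag{1}$$
The Cauchy–Schwarz inequality and a change of variables give
$$A_a(R\mu)^2\le C\int|\hat\mu(\xi)|^2\langle\xi\rangle^{2a+\theta}p(R\xi)\,d\xi .$$
Write $R\xi=|\xi|\omega$, so that $\omega$ is uniform on the unit sphere. With $\beta=1-\theta/d\in(0,1)$,
$$1+|\xi||\omega_i|\ge\max\{1,\langle\xi\rangle|\omega_i|\}\ge(\langle\xi\rangle|\omega_i|)^\beta .$$
The function $\prod_i|\omega_i|^{-\beta}$ is integrable on the sphere, as one sees by writing the finite integral $\int\prod_i|x_i|^{-\beta}e^{-|x|^2}dx$ in polar coordinates. Hence $\int p(R\xi)\,dR\le C\langle\xi\rangle^{\theta-d}$. Since $2a+2\theta\le s$, the lemma follows. □

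We now fix the frame and a number $a>0$. Put $k=\lceil a\rceil+1$, and for a shape $\ell$ define
$$\psi_\ell(r)=r^{-a}\prod_{i=1}^d\min\{1,\ell_ir\}\quad(r\ge1),\qquad\Psi(\ell)=\sup_{r\ge1}\psi_\ell(r).$$
For every $i$ we have
$$\Psi(\ell)\le\ell_i^{\min\{a,1\}}.\tag{2}$$

**Lemma 5.4.** *Suppose $A_a(\mu)\le A<\infty$. Then every hyperplane $\{x_i=t\}$ has measure zero. Moreover, let $B$ be a box whose $i$-th side is at most $2\ell_i$ for each $i$.*

*(i) We have $\mu(B)\le CA\Psi(\ell)$.*

*(ii) Let $\Lambda\ge1$ and $0<h\le1/\Lambda$. Suppose the side of $B$ on the axis of $f$ is at least $(k-1)h$, and obtain $B'$ by moving $f$ outward by $h$. Then*
$$\mu(B')\le2^k\mu(B)+CA\sup_{r\ge\Lambda}\psi_\ell(r).$$

*Proof.* Assume first that $\hat\mu$ is integrable. For $B=\prod_i(\alpha_i,\beta_i)$, Fourier inversion gives
$$\mu(B)=(2\pi)^{-d}\int\hat\mu(\xi)\prod_i\frac{e^{\mathrm i\xi_i\beta_i}-e^{\mathrm i\xi_i\alpha_i}}{\mathrm i\xi_i}\,d\xi.\tag{3}$$
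With $r=\langle\xi\rangle$, the $i$-th factor has modulus at most
$$\min\{2\ell_i,2/|\xi_i|\}\le\frac{4\min\{1,\ell_ir\}}{1+|\xi_i|}.\tag{4}$$
So the integrand is at most $C|\hat\mu(\xi)|\,p(\xi)\,r^a\psi_\ell(r)$ in modulus, which proves (i).

For (ii) we may take $f=(1,+)$. Let $F(t)$ be the measure of $B$ with $\beta_1$ replaced by $t$. This function is nonnegative and nondecreasing for $t\ge\alpha_1$. Put
$$D=\sum_{j=0}^k(-1)^j\binom kjF(\beta_1+h-jh).$$
All the arguments are at least $\alpha_1$, and those with $j\ge1$ are at most $\beta_1$. Therefore
$$\mu(B')=F(\beta_1+h)\le2^k\mu(B)+|D|.$$

The number $D$ is given by (3) with the first factor replaced by
$$\frac{e^{\mathrm i\xi_1(\beta_1+h)}(1-e^{-\mathrm i\xi_1h})^k}{\mathrm i\xi_1}.$$
Its modulus is at most $\min\{h,2/|\xi_1|\}\cdot\min\{2,h|\xi_1|\}^{k-1}$. Since $h\le2\ell_1$ and $h\le1/\Lambda$, inequality (4) gives
$$|D|\le CA\sup_{r\ge1}\ \psi_\ell(r)\min\{1,r/\Lambda\}^{k-1}.$$
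As $k-1\ge a$, the function under the supremum is nondecreasing on $[1,\Lambda]$. This proves (ii).

For general $\mu$, convolve with Gaussians of variance tending to zero. This does not increase $A_a$, and the convolutions converge weakly to $\mu$. Boxes are open, so (i) passes to the limit. By (i) and (2), the hyperplanes $\{x_i=t\}$ are null. Hence the measures of all boxes converge, and (ii) passes to the limit too. □

An *$H$-bracket* is a pair of Borel sets $W\subseteq V$ with
$$\mu(V)\le H\bigl(\mu(W)+1/m\bigr).$$
It *encloses* a box $B$ if $W\subseteq B$ and the closure of $B$ lies in $V$.

**Lemma 5.5.** *Suppose $A_a(\mu)\le A$ with $1\le A<\infty$, and put $\kappa_a=\max\{1,(2d-1)/a\}$. For some $H$ depending only on $d$ and $a$, there is a family of at most $C(Am)^{\kappa_a}\log^{d+1}(Am)$ $H$-brackets such that every box in $Q$ is enclosed by one of them.*

*Proof.* Put $\tau=1/(Am)$, and call a shape *large* if $\Psi(\ell)>\tau$. The shape $(1,\dots,1)$ is large. By (2) there are at most $C\log^d(Am)$ large shapes.

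For a large shape $\ell$, let $\Lambda$ be the largest $r$ with $\psi_\ell(r)=\tau$. It exists because $\psi_\ell$ is continuous and tends to zero. We have
$$1\le\Lambda\le\tau^{-1/a},\qquad\sup_{r\ge\Lambda}\psi_\ell(r)=\tau .$$
Put $h_i=\min\{\ell_i,1/\Lambda\}/(2k+2)$. Then $\ell_i/h_i\le C\Lambda$, and
$$\prod_i\frac1{h_i}=\frac{C\Lambda^d}{\prod_i\min\{1,\ell_i\Lambda\}}=\frac{C\Lambda^{d-a}}{\tau}.$$
Consequently
$$\prod_{i=1}^d\frac1{h_i}\ \prod_{i=2}^d\frac{\ell_i}{h_i}\le\frac{C\Lambda^{2d-1-a}}\tau\le C\tau^{-\kappa_a}.\tag{5}$$

First let $B\subseteq Q$ have the large shape $\ell$. Let $W$ be the largest closed hyper-rectangle inside $B$ with corners in $\prod_ih_i\mathbf Z$. Its $i$-th side is at least $\ell_i/2-2h_i\ge(k-1)h_i$. Obtain $V$ from $W$ by moving both facets on axis $i$ outward by $h_i$, for every $i$. Then $V$ contains the closure of $B$ and has sides at most $2\ell_i$. Applying Lemma 5.4(ii) to the $2d$ facets in turn, and using $A\tau=1/m$, we find that $(W,V)$ is an $H_0$-bracket for a constant $H_0$.

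Group these brackets according to the $2d-1$ facets of $W$ other than $(1,+)$, and according to the integer $\lfloor\log_2(1+m\mu(W))\rfloor$. By (5), there are at most $C\tau^{-\kappa_a}\log m$ groups for each shape. Within a group the sets $W$ are nested, and so are the sets $V$. The smallest $W$ and the largest $V$ form a $2H_0$-bracket, which replaces the whole group.

Next let $B$ have a shape that is not large. Double its entries one at a time, keeping them at most 1, until a large shape $\ell$ first appears. A doubling at most doubles $\Psi$, so $\Psi(\ell)\le2\tau$. The closure of $B$ lies in a closed hyper-rectangle $V$ with sides $2\ell_i$ and corners in $\prod_i\ell_i\mathbf Z$. By Lemma 5.4(i), $\mu(V)\le C/m$, so $(\emptyset,V)$ is a $C$-bracket. For each $\ell$ at most $\prod_i1/\ell_i$ such sets $V$ are needed, and this is at most $C\tau^{-\kappa_a}$ by (5).

Summing over the large shapes completes the proof. □

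**Lemma 5.6.** *Fix an $H$-bracket $(W,V)$. Let $X$ be the number of maximal empty boxes that it encloses if $S^-\subset Q$, and let $X=0$ otherwise. Then $\mathbf EX$ is bounded in terms of $d$ and $H$.*

*Proof.* Such a box is determined by its $t\le2d$ supported facets and a support for each. These supports are distinct samples in $V$, and no sample lies in $W$. Put $w=m\mu(W)$. For a given set $J$ of $t$ indices, the probability of this is at most
$$\prod_{j\in J}\mu_j(V)\prod_{j\notin J}(1-\mu_j(W))\le e^{t-w}\prod_{j\in J}\mu_j(V).$$
Summing over the facets and their supports gives
$$\mathbf EX\le(1+e\,m\mu(V))^{2d}e^{-w}\le(1+eH(1+w))^{2d}e^{-w},$$
which is bounded for $w\ge0$. □

*Proof of Theorem 5.1.* Suppose $A_a(\mu)\le A$ with $1\le A<\infty$, and let $Q_\rho$ be any fixed open axis-parallel cube of side $\rho\ge1$. Mapping $Q_\rho$ onto $Q$ multiplies $A_a$ by at most $\rho^{d+a}$. Lemmas 5.5 and 5.6 therefore give
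$$\mathbf EM\le C(\rho^{d+a}Am)^{\kappa_a}\log^{d+1}(\rho Am)+(m+1)^{2d}\,\mathbf P(S^-\not\subset Q_\rho).\tag{6}$$

Choose $a<s/2$ with $\kappa_a\le\kappa+\eta/2$, and put $A(R)=\max\{1,A_a(R\mu)\}$. This function is square-integrable by Lemma 5.3. Apply (6) to $R\mu$, with $Q_\rho$ centered at the origin and $\rho=m^\theta$, where $\theta(d+a)\kappa_a=\eta/4$. The first term is at most $C(A(R)m)^{\kappa+\eta}$. The second is bounded uniformly in $R$ and $m$, by Markov's inequality for a sufficiently high moment of $|y_j|$.

If $A(R)<\infty$, Lemma 5.4 shows that almost surely no two negative samples share a coordinate. The running time then follows from Lemma 3.1. □

Inequality (6) does not require identical laws. It therefore also gives a bound in the smoothed model of Spielman and Teng [19], with no rotation at all.

**Corollary 5.7.** *Let the negative samples be arbitrary points of $Q$, perturbed by independent Gaussian vectors of covariance $\sigma^2I$, where $0<\sigma\le1$. Then in every frame $\mathbf EM\le C\sigma^{-2d}\,m\log^{C}(m/\sigma)$.*

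*Proof.* In every frame $|\hat\mu(\xi)|\le e^{-\sigma^2|\xi|^2/2}\le C\sigma^{-2d}\langle\xi\rangle^{-2d}$. By (1) with $\theta=1$, we get $A_{2d-1}(\mu)\le C\sigma^{-2d}$. Apply (6) with $a=2d-1$ and $\rho=C\sqrt{\log m}$. □

## 6. Complexity in Every Frame

**Theorem 6.1.** *Suppose each $\mu_j$ is concentrated on $Q$ and has density at most $\phi$. Then*
$$\mathbf EN\le\mathbf EM\le C(\phi m)^{d/2}\log^{C}(\phi m).$$

After scaling, this applies in every frame to any bounded density of bounded support.

*Proof.* At most $2d+1$ maximal empty boxes have fewer than two supported facets, and we ignore them. Almost surely no two negative samples share a coordinate.

*Localization.* Let $B$ have shape $\ell$, and put $v=\prod_i\ell_i$. The box contains a point $z\in\prod_i(\ell_i/8)\mathbf Z$ at distance at least $\ell_i/8$ from both facets on axis $i$, for every $i$. There are at most $C/v$ possible points $z$.

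Fix $\ell$, $z$ and the set $T$ of supported facets. The other facets lie on the boundary of $Q$, so their positions are known. Translate $z$ to the origin and divide the $i$-th coordinate by $\ell_i$. Now $1/8\le b_f\le1$ for all $f$, the sides have lengths in $(1/2,1]$, and each sample has density at most $\phi v$. Put $\lambda=\phi mv$.

Suppose $\lambda\le2$. All supports lie in $[-1,1]^d$, so the expected number of these boxes is at most $(2^d\lambda)^{|T|}\le C\lambda^2$. Summing over $z$ and $T$ gives $C\phi m\lambda$. At most $(t+1)^{d-1}$ shapes have $v=2^{-t}$, so all shapes with $\lambda\le2$ together contribute at most $C\phi m\log^{d-1}(\phi m)$.

At most $C\log^d(\phi m)$ shapes have $\lambda>2$. For these we prove the bound
$$C\lambda^{d/2}\log^C\lambda\tag{7}$$
for each $z$ and $T$. This suffices, because $v^{-1}\lambda^{d/2}\le(\phi m)^{d/2}$.

*Gaps.* Put $L=\lceil\log_2\lambda\rceil$, and let $y^f$ be the support of $f\in T$. For $f,g\in T$ on different axes, consider the gap $b_g-u_g(y^f)>0$. Let $e_{fg}$ be the least integer $e\ge0$ for which this gap exceeds $2^{-e}$, truncated at $L$. Put $e_{fg}=0$ for all other pairs. The gap is always at most $2^{1-e_{fg}}$, and it exceeds $2^{-e_{fg}}$ when $e_{fg}<L$.

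There are at most $(L+1)^{4d^2}$ matrices $(e_{fg})$, and we fix one that can occur. Put
$$E_f=\sum_ge_{fg},\qquad r_f=\max\{0,L-E_f\}.$$
Call $f$ *active* if $r_f>0$. In that case $e_{fg}<L$ for all $g$.

On any axis, the distance from $y^f$ to one of the two facets exceeds $1/4$, so the corresponding entry is at most 2. This gives the following property.

(∗) Given $b$, the $d-1$ coordinates of $y^f$ off the axis of $f$ are confined to a set of volume at most $C2^{-E_f}$.

*Reconstruction.* Let $\prec$ be a linear order on $T$. Put
$$x_g=\max\{e_{fg}: f\text{ active},\ f\prec g\},$$
with $x_g=0$ if there is no such $f$. Call $g$ a *seed* if $r_g\le x_g$, and *derived* otherwise. Derived facets are active. We claim that the expected number of boxes with the given matrix is at most
$$C\prod_{g\in T}2^{\min\{r_g,x_g\}}.\tag{8}$$

For each derived $g$, fix $\beta_g\in2^{-x_g}\mathbf Z$ with $b_g-2^{-x_g}<\beta_g\le b_g$. There are at most $2^{x_g}+1$ choices. Fix also the indices of the samples that support the seeds, and condition on all the other samples.

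The values $b_g$ of the seeds now determine the whole box. We recover the derived facets in the order $\prec$. For a derived $f$, consider those conditioned samples $y$ with $u_f(y)>0$ which satisfy the following for every $g$ on another axis:

- $u_g(y)<b_g$, if $b_g$ is already known;
- $u_g(y)<\beta_g$, if $g$ is derived and $f\prec g$.

The support $y^f$ is one of them. Indeed, in the second case $x_g\ge e_{fg}$, so
$$u_g(y^f)<b_g-2^{-e_{fg}}\le b_g-2^{-x_g}<\beta_g .$$
None of them has $u_f(y)<b_f$, because it would then lie in $B$. Hence $b_f$ is the minimum of $u_f$ over these samples.

Thus at most one box has the fixed data. Its existence confines the tuple of seed supports to a set of volume at most $\prod_{g\text{ seed}}C2^{-E_g}$. To see this, first choose the coordinates $u_g(y^g)\in[1/8,1]$, which determine $b$, and then apply (∗) and Fubini's theorem. Each seed support has density at most $\phi v$, and its index has at most $m$ choices. So each seed contributes a factor $C\lambda2^{-E_g}\le C2^{r_g}$. This proves (8).

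*Choice of the order.* Take $\prec$ uniformly at random. For $t\ge1$, let $D_{g,t}$ be the number of active $f$ with $e_{fg}\ge t$. The probability that $x_g\ge t$ is
$$\frac{D_{g,t}}{D_{g,t}+1}\le\frac{D_{g,t}+1}4 .$$
Summing over $t=1,\dots,r_g$, we see that the mean of $\min\{r_g,x_g\}$ is at most $\frac14\bigl(r_g+\sum_{f\text{ active}}e_{fg}\bigr)$. Hence some order satisfies
$$\sum_{g\in T}\min\{r_g,x_g\}\le\frac14\sum_{f\text{ active}}(r_f+E_f)\le\frac{2dL}4 .$$
For this order, (8) is at most $C\lambda^{d/2}$. Summing over the matrices gives (7). □

## 7. Lower Bounds

In this section $n=m$. The negative samples are drawn from $\mu$, and the positive samples are drawn independently from a law $\nu$. In both constructions $\nu$ is uniform on a large ball with the support of $\mu$ removed, so the classes do not overlap.

**Theorem 7.1.** *(i) For each $d\ge2$ there is a law $\mu$, with bounded density and bounded support, such that in the standard frame $\mathbf EN=\Omega((m/\log m)^{d/2})$.*

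*(ii) For integers $2\le s\le d$ there is a law $\mu$, uniform on a finite union of $s$-dimensional balls, such that in every frame and for all sufficiently large $m$,*
$$\mathbf EN\ge m^{(4d/s)(1-4/\sqrt s)}.$$

With $s=d$, part (ii) shows that no exponent below 4 can replace the one in Corollary 5.2 for all $d$. More generally, the factor 4 in the exponent $(4d-2)/s$ of Theorem 5.1 is optimal for large $s\le d$.

*Proof.* Let $2\le k\le d$ and $q=\lfloor2d/k\rfloor$. List the facets as $(1,+),\dots,(d,+),(1,-),\dots,(d,-)$, and cut off $q$ consecutive *groups* of $k$ facets. The facets in a group $J$ have distinct axes.

Put $\pi_J(x)=(u_f(x))_{f\in J}\in\mathbf R^k$. Let $c_J$ be the point with $u_f(c_J)=1$ for $f\in J$ and all other coordinates zero. Constants in this proof may depend on $\mu$, $\nu$ and the frame. We first assume the following, for some $\gamma\ge1$.

(a) The restriction of $\mu$ to $[-2,2]^d$ is $\sum_J\mu_J$, where $\mu_J$ is supported within distance $1/4$ of $c_J$.

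(b) The support of $\pi_J\mu_J$ is a $k$-dimensional ellipsoid $\mathcal E_J$, and every ball of radius $\delta$ inside $\mathcal E_J$ has mass at least $c\delta^\gamma$.

(c) The law $\nu$ has density at least $c$ on $[-2,2]^d$ outside the support of $\mu$.

We claim that, for large $m$,
$$\mathbf EN\ge c\,(m/\log m)^{q(k-1)/\gamma}.\tag{9}$$

Put $\delta=(C_1\log m/m)^{1/\gamma}$, where $C_1$ is a large constant. On a nonvoid open piece of the boundary of $\mathcal E_J$, every coordinate of the inward unit normal is at least $1/(2\sqrt k)$. Choose in this piece a set $Z_J$ of at least $c\delta^{-(k-1)}$ points, any two more than $(8k+1)\delta$ apart in the maximum norm.

For $\beta\in Z_J$ and $f\in J$, let $D(\beta,f)$ be the ball of radius $\delta$ whose center is obtained from $\beta$ by subtracting $2\delta$ from every coordinate and then adding $8k\delta$ to coordinate $f$. All its points lie on the inner side of the tangent hyperplane at $\beta$, at depth at least
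$$(4\sqrt k-2\sqrt k-1)\delta\ge\delta .$$
They also lie within $O(\delta)$ of $\beta$, where the boundary deviates from its tangent by $O(\delta^2)$. Hence $D(\beta,f)\subseteq\mathcal E_J$ for large $m$.

Consider the vectors $b$ with $(b_f)_{f\in J}\in Z_J$ for every group $J$, and $b_f=1$ for facets in no group. All their entries lie in $[3/4,5/4]$. The box $B(b)$ misses the support of $\mu$, because $\pi_JB(b)$ lies strictly outside a tangent hyperplane of $\mathcal E_J$.

For each facet $f$, the box $B(b)$ contains the slab given by $b_f-\delta<u_f(x)<b_f$ and $|x_i|<1/2$ on the other axes. This slab has $\nu$-measure at least $c\delta\ge c\delta^\gamma$.

Only polynomially many slabs and balls occur. So for large $C_1$, with probability at least $1/2$, every slab contains a positive sample, and every $D(\beta,f)$ contains $\pi_J(y)$ for some negative sample $y$ in the support of $\mu_J$. Assume this event.

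Extend the exclusive set $S^+\cap B(b)$ to a subclass $P$, and put $t_f=\max_{x\in P}u_f(x)$. The slabs give $t_f>b_f-\delta$ for all $f$. Suppose $t_f\ge b_f+8k\delta$ for some $f$ in a group $J$, and take the negative sample $y$ belonging to the ball $D((b_g)_{g\in J},f)$. Then $u_g(y)\le t_g$ for $g\in J$, and $u_g(y)\le1/4<t_g$ for $g\notin J$. So $y\in\mathrm{Rect}(P)$, a contradiction.

Therefore $b_f-\delta<t_f<b_f+8k\delta$ for every facet in a group. By the spacing of $Z_J$, the subclass $P$ determines $b$. Thus $N\ge\prod_J|Z_J|$, which proves (9).

(i) Take $k=2$, so that $q=d$. Around each $c_J$, place the product of a disc of radius $1/8$ in the two axes of $J$ and a ball of radius $1/8$ in the other axes. Let $\mu$ be uniform on the union of these sets. Then (a)–(c) hold with $\gamma=2$, and (9) is the assertion.

(ii) Take $k=\lceil\sqrt s\,\rceil$, so that $2\le k\le s$. Center at each $c_J$ an $s$-dimensional ball of radius $1/8$ whose directions include the axes of $J$. Call this configuration $\mathcal C$.

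There is an open neighborhood $U$ of the identity in $SO(d)$ such that, after any rotation in $U$, each ball stays within $1/4$ of its $c_J$, and $\pi_J$ maps its affine hull onto $\mathbf R^k$. The image of the uniform measure on that ball is an affine image of the density proportional to $(1-|z|^2)^{(s-k)/2}$ on the unit ball of $\mathbf R^k$. So (b) holds with
$$\gamma=k+\frac{s-k}2=\frac{s+k}2 .$$

By compactness there are finitely many rotations $R_1,\dots,R_t$ such that every frame $R$ has $RR_i\in U$ for some $i$. Place translates of $R_1\mathcal C,\dots,R_t\mathcal C$ with their origins at least $10\sqrt d$ apart, and let $\mu$ be uniform on their union. In every frame, (a)–(c) hold after a translation to the appropriate copy.

The exponent in (9) is now
$$\frac{2\lfloor2d/k\rfloor(k-1)}{s+k}>\frac{4d}s\Bigl(1-\frac k{2d}\Bigr)\Bigl(1-\frac1k\Bigr)\Bigl(1-\frac ks\Bigr)\ge\frac{4d}s\Bigl(1-\frac4{\sqrt s}\Bigr),$$
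where we used $\sqrt s\le k\le2\sqrt s$ and $s\le d$. The strict inequality absorbs the logarithm. □

## 8. Conclusion

We have analyzed the average complexity of the subclass problem in each fixed dimension. The table gives the exponent of $m$ in the expected number of subclasses, up to $o(1)$, for the worst distribution of each kind. By Lemma 3.1, the upper bounds also govern the listing time, apart from a term nearly linear in $n$.

| Negative samples | Frames | Exponent |
|---|---|---|
| bounded density, bounded support | worst frame | exactly $d/2$ |
| square-integrable density, all moments finite | almost every frame | between $4-16/\sqrt d$ and $4-2/d$ |
| points of $Q$ with fixed Gaussian noise | every frame | at most $1$ |

These results support the expectation of Kudo and Shimbo that typical instances are far easier than the worst case. Our constants, however, grow rapidly with $d$, so the bounds concern large samples in a given dimension.

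Two questions remain open. The first is the exact exponent in almost every frame for a given $d$; we have determined its limit as $d\to\infty$. The second is whether the mean of $M$ over both samples and frames has an exponent independent of $d$. Corollary 5.2 gives only a tail bound over the frames.

## REFERENCES

1) M. Kudo and M. Shimbo, Optimal subclasses with dichotomous variables for feature selection and discrimination. *IEEE Trans. Systems, Man, and Cybern.*, Vol. 19, pp. 1194–1199, 1989.

2) M. Kudo and M. Shimbo, Computational complexity of subclass problems. *Bull. Fac. Eng. Hokkaido Univ.*, No. 167, pp. 47–55, 1994.

3) P. Giannopoulos, C. Knauer, M. Wahlström and D. Werner, Hardness of discrepancy computation and ε-net verification in high dimension. *J. Complexity*, Vol. 28, pp. 162–176, 2012.

4) H. Kaplan, N. Rubin, M. Sharir and E. Verbin, Efficient colored orthogonal range counting. *SIAM J. Comput.*, Vol. 38, pp. 982–1011, 2008.

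5) J. Backer and J. M. Keil, The mono- and bichromatic empty rectangle and square problems in all dimensions. *Proc. LATIN 2010*, pp. 14–25, 2010.

6) A. Dumitrescu and M. Jiang, On the largest empty axis-parallel box amidst $n$ points. *Algorithmica*, Vol. 66, pp. 225–248, 2013.

7) A. Naamad, D. T. Lee and W.-L. Hsu, On the maximum empty rectangle problem. *Discrete Appl. Math.*, Vol. 8, pp. 267–277, 1984.

8) A. Dumitrescu and M. Jiang, Maximal empty boxes amidst random points. *Combin. Probab. Comput.*, Vol. 22, pp. 477–498, 2013.

9) O. Devillers, M. Glisse, X. Goaoc and R. Thomasse, Smoothed complexity of convex hulls by witnesses and collectors. *J. Comput. Geom.*, Vol. 7, No. 2, pp. 101–144, 2016.

10) I. Bárány and D. G. Larman, Convex bodies, economic cap coverings, random polytopes. *Mathematika*, Vol. 35, pp. 274–291, 1988.

11) K. J. Falconer, Continuity properties of $k$-plane integrals and Besicovitch sets. *Math. Proc. Cambridge Philos. Soc.*, Vol. 87, pp. 221–226, 1980.

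12) Y. Peres and W. Schlag, Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, Vol. 102, pp. 193–251, 2000.

13) L. Brandolini, L. Colzani and G. Travaglini, Average decay of Fourier transforms and integer points in polyhedra. *Ark. Mat.*, Vol. 35, pp. 253–275, 1997.

14) A. Moitra and R. O'Donnell, Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.*, Vol. 41, pp. 1266–1284, 2012.

15) N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

16) P. Mattila, *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

17) M. de Berg, O. Cheong, M. van Kreveld and M. Overmars, *Computational Geometry: Algorithms and Applications*, 3rd ed. Springer, 2008.

18) H. T. Kung, F. Luccio and F. P. Preparata, On finding the maxima of a set of vectors. *J. ACM*, Vol. 22, pp. 469–476, 1975.

19) D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, Vol. 51, pp. 385–463, 2004.
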